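\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{indentfirst}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eop}{\hfill$\square$}

\title{Smooth Adaptive Tracking for Fractional-Order Strict-Feedback Systems: Counterexamples to a Backstepping Theorem and a Short Proof for a Different Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns Caputo systems of order $\alpha\in(0,1]$ in strict feedback form, with $n$ exactly measured states, unknown constant parameters and a bounded disturbance in the last equation. Li, Wen and Zou state that their smooth adaptive backstepping controller gives global boundedness and asymptotic tracking for these systems. We show that their theorem is false as stated, for every $\alpha$. We then prove both of its conclusions for the same plants with a different smooth controller, provided that the reference is smooth and has bounded derivatives of all orders from $0$ to $n\alpha$. For $n\ge2$ this asks more of the reference than the original theorem does, but the order $n\alpha$ cannot be lowered by any controller. The proof is an induction based on a scalar maximum principle. It needs no Lyapunov function, no Barbalat lemma and no assumption on approximation errors.
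\end{abstract}

\section{Introduction}
A fractional derivative depends on the whole past of a signal. This makes it useful for modelling memory, but it removes two tools on which adaptive control relies, the chain rule and Barbalat's lemma.

Backstepping uses the chain rule to differentiate Lyapunov functions and virtual controls. For quadratic Lyapunov functions, the inequality in \cite{ADG} is a substitute. The derivatives of virtual controls are approximated by fuzzy systems in \cite{Liu}, which leaves a residual tracking error. Li, Wen and Zou \cite{LWZ} approximate them by the ordinary chain rule and take the approximation errors to be bounded. Their Theorem~1 asserts that the resulting smooth controller keeps all signals bounded and drives the tracking error to zero, for unknown parameters and any bounded disturbance.

Convergence is deduced in \cite{LWZ} from the boundedness of a fractional integral of the squared errors. This inference is not valid for $\alpha<1$, an observation that to our knowledge goes back to \cite{GDAC}. The fractional Lyapunov theorem recently proved in \cite{SZ} does not fill the gap, since it requires dissipation in the whole state, which here includes the parameter errors. We know of no other proof or correction of the theorem in \cite{LWZ}.

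We do not prove that theorem as stated, because it is false. The results of this paper are the following.
\begin{enumerate}
\item For every $\alpha\in(0,1]$, the controller of \cite{LWZ} can fail to track on a chain of integrators, although all assumptions of \cite{LWZ} hold and the approximation errors are bounded (Propositions 1 and 2).
\item A different smooth adaptive controller achieves global boundedness and asymptotic tracking for all the plants of \cite{LWZ}, if the reference is smooth with bounded derivatives of orders $0$ to $n\alpha$, where $n$ is the number of states (Theorem~1).
\item The order $n\alpha$ cannot be lowered, whatever the controller (Proposition~3). In particular, the order $\alpha$ assumed in \cite{LWZ} is insufficient for $n\ge2$.
\end{enumerate}
Thus Theorem~1 changes the original statement in two places, the controller and the assumption on the reference, and neither could be left as it was. Its proof replaces the nested Lyapunov functions, the Mittag-Leffler asymptotics and the Barbalat argument of \cite{LWZ} by one scalar estimate, used $n$ times.

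The parts of the controller come from integer-order control. The feedback is a funnel controller \cite{IRS}, applied recursively as in \cite{BR} and in the form given in \cite{BIR}. Funnels that shrink to zero are used for asymptotic tracking in \cite{LT,BIR}. The estimator is a variant of the batch least-squares identifier of \cite{KKK}, as is the dimension argument showing that it stops changing. What we add is their combination through a feedforward trajectory, and the analysis of that combination for Caputo systems.

Section~\ref{sec:pre} gives four elementary lemmas and states the problem. Section~\ref{sec:design} contains the controller and the proof. The counterexamples are in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
\subsection{Preliminaries}
Signals are defined on $[0,T)$, where $0<T\le\infty$. The symbol $O(1)$ denotes a function that is essentially bounded on all of $[0,T)$, and $C$ denotes a constant that may change from line to line.

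\emph{Definition 1:} For $\nu>0$ let $I^\nu v(t)=\frac1{\Gamma(\nu)}\int_0^t(t-s)^{\nu-1}v(s)\,ds$. For $0<\nu\le1$, we say that $f$ has the Caputo derivative $\D^\nu f=v$ if $v$ is measurable and locally bounded and
\begin{equation}\label{eq:def}
f=f(0)+I^\nu v .
\end{equation}
This determines $v$ almost everywhere. For $t<0$ we put $f(t)=f(0)$ and $v(t)=0$. For smooth $f$ and integers $m\ge0$ we put $\D^{m+\nu}f=\D^\nu f^{(m)}$ and $\D^0f=f$.

We use two standard facts for $0<\nu<1$; see \cite{SKM}. If $f$ is locally Lipschitz, then $\D^\nu f=I^{1-\nu}f'$, and integration by parts gives Marchaud's formula
\begin{equation}\label{eq:M}
\D^\nu f(t)=\kappa_\nu\int_0^\infty\frac{f(t)-f(t-s)}{s^{1+\nu}}\,ds,\qquad \kappa_\nu=\frac{\nu}{\Gamma(1-\nu)} .
\end{equation}
If $f$ is any function with $|\D^\nu f|\le M$, then \eqref{eq:def} gives
\begin{equation}\label{eq:H}
|f(t)-f(t-s)|\le 2Ms^\nu/\Gamma(1+\nu),\qquad s\ge0,
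\end{equation}
which also holds for $\nu=1$. By \eqref{eq:M}, a smooth function with bounded derivatives of all integer orders $m\ge0$ has bounded derivatives of all real orders $\gamma\ge0$.

Solutions of fractional equations need not be Lipschitz, so we mollify. Let $j_h$ be a smooth probability density supported in $[0,h]$, and let $f_h=j_h*f$. Then $f_h$ is smooth, $f_h(0)=f(0)$ and $\D^\nu f_h=j_h*\D^\nu f$. As $h\to0$, we have $f_h\to f$ locally uniformly and $\D^\nu f_h\to\D^\nu f$ in $L^1_{\rm loc}$. Relation \eqref{eq:def} is preserved under such limits.

The first lemma is a form of the fractional maximum principle \cite{Lu}. The second rests on the known chain rule with remainder; see for example \cite{VZ}.

\emph{Lemma 1:} Let $0<\alpha\le1$. If $z(0)\le b$ and $\D^\alpha z<0$ almost everywhere on $\{t:z(t)>b\}$, then $z\le b$.

\emph{Proof:} Suppose $z(t_1)>b$, and let $t_h$ maximize $z_h$ on $[0,t_1]$. For small $h$, uniform convergence and uniform continuity give $z>b$ on $[t_h-h,t_h]$. Hence $\D^\alpha z_h(t_h)=(j_h*\D^\alpha z)(t_h)<0$. But $z_h(t_h)\ge z_h(t)$ for all $t\le t_h$, so $\D^\alpha z_h(t_h)\ge0$, by \eqref{eq:M} if $\alpha<1$ and directly if $\alpha=1$. \eop

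\emph{Lemma 2:} Let $0<\nu\le1$. Let $f$ take values in a compact convex set $Q\subset\R^m$, and let $F$ be smooth near $Q$. If $\D^\nu f$ is bounded, then $\D^\nu F(f)$ exists and is bounded.

\emph{Proof:} For $\nu=1$ use the chain rule. For $\nu<1$ and smooth $f$, \eqref{eq:M} gives
\begin{equation}\label{eq:chain}
\D^\nu F(f)(t)=\nabla F(f(t))^\T\D^\nu f(t)+\kappa_\nu\int_0^\infty\frac{R(t,s)}{s^{1+\nu}}\,ds,
\end{equation}
where $R(t,s)=F(f(t))-F(f(t-s))-\nabla F(f(t))^\T[f(t)-f(t-s)]$. By Taylor's theorem and \eqref{eq:H}, $|R|\le C\min\{s^{2\nu},1\}$, so the integral is bounded. For general $f$ this estimate holds for $f_h$ uniformly in $h$, and \eqref{eq:chain} passes to the limit by dominated convergence. \eop

\emph{Lemma 3:} Let $0<\beta<\alpha\le1$ and $\mu(t)=(1+t)^\beta-1$ for $t\ge0$. If $\D^\alpha f$ exists and $\mu f$ is bounded, then $f$ is bounded and $\D^\alpha(\mu f)=\mu\D^\alpha f+O(1)$.

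\emph{Proof:} The function $f$ is continuous at $0$, and $\mu$ is increasing and positive for $t>0$. So $f$ and $(1+\mu)f$ are bounded. For $\alpha=1$ use the product rule. For $\alpha<1$,
\[
\D^\alpha(\mu f)(t)=\mu(t)\D^\alpha f(t)+\kappa_\alpha\int_0^\infty\frac{[\mu(t)-\mu(t-s)]f(t-s)}{s^{1+\alpha}}\,ds .
\]
This holds for $f_h$ by \eqref{eq:M}, and then for $f$ by dominated convergence. The inequality $1+\mu(t)\le(1+\mu(s))(1+\mu(t-s))$ gives $0\le\mu(t)-\mu(t-s)\le\mu(s)(1+\mu(t-s))$. The integral is therefore bounded in modulus by $C\int_0^\infty\mu(s)s^{-1-\alpha}ds$, which is finite since $\beta<\alpha<1$. \eop

\emph{Definition 2:} $B^\gamma$ is the space of smooth functions $f$ on $\R$ that vanish for $t\le0$ and have $\D^\delta f$ bounded for each $\delta\in[0,\gamma]$.

\emph{Lemma 4:} Let $f\in B^\gamma$ be vector valued and $0<\alpha\le\gamma$. Then $\D^\alpha f\in B^{\gamma-\alpha}$, and $F(f)\in B^\gamma$ for every smooth $F$ with $F(0)=0$.

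\emph{Proof:} On smooth functions vanishing for $t\le0$, the operators $I^\nu$ commute with $d/dt$ and satisfy $I^\nu I^{\nu'}=I^{\nu+\nu'}$. So $\D^\alpha f$ is smooth and $\D^\delta\D^\alpha f=\D^{\delta+\alpha}f$, which gives the first claim. Next let $m+\nu\le\gamma$, with $m\ge0$ an integer and $0<\nu\le1$. The $m$-th derivative of $F(f)$ is a smooth function of $(f,f',\dots,f^{(m)})$. This vector and its derivative of order $\nu$ are bounded, so Lemma~2 applies. \eop

\subsection{Problem Formulation}
The plant is that of \cite{LWZ}:
\begin{equation}\label{eq:plant}
\begin{cases}
\D^\alpha x_i=x_{i+1}+\phi_i^\T(\bar x_i)\theta_i,\qquad 1\le i<n,\\
\D^\alpha x_n=g(x)u+\phi_n^\T(x)\theta_n+d(t),\\
y=x_1 .
\end{cases}
\end{equation}
Here $0<\alpha\le1$, the state $x\in\R^n$ is measured, and $\bar x_i=(x_1,\dots,x_i)$. The maps $\phi_i:\R^i\to\R^p$ and $g:\R^n\to\R\setminus\{0\}$ are smooth and known. The constants $\theta_i\in\R^p$ and the bounded measurable disturbance $d$ are unknown, and no bound on them is given. We seek a smooth control that keeps all closed-loop signals bounded and makes $y-r$ tend to zero for a given reference $r$.

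\emph{Assumption 1:} The reference $r$ is smooth on $[0,\infty)$, and $\D^\gamma r$ is bounded for each $\gamma\in[0,n\alpha]$.

\emph{Remark 1:} Assumption~1 holds if $r$ is smooth and $r,r',\dots,r^{(\lceil n\alpha\rceil)}$ are bounded. It covers the references $r=0$ and $r=\sin(0.5t)$ simulated in \cite{LWZ}. That paper assumes only that $r$ and $\D^\alpha r$ are smooth and bounded. For $n=1$ this implies Assumption~1, by \eqref{eq:M} and \eqref{eq:H}. For $n\ge2$ it leaves the problem unsolvable in general, by Proposition~3.

\section{Adaptive Controller Design and Stability Analysis}\label{sec:design}
\subsection{Adaptive Controller Design}
Fix $\beta\in(0,\alpha)$ and a smooth $\chi:\R\to[0,1]$ with $\chi(t)=0$ for $t\le0$ and $\chi(t)=1$ for $t\ge1$. Put
\[
\mu(t)=(1+t)^\beta-1,\qquad K(z)=\frac{z}{1-z^2}\quad(|z|<1).
\]

\emph{Step 1 (adaptive law):} For $i<n$, introduce the linear filters
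\begin{equation}\label{eq:filter}
\D^\alpha\Psi_i=-\Psi_i+\phi_i(\bar x_i),\qquad
\D^\alpha\omega_i=-\omega_i+x_i+x_{i+1},
\end{equation}
with $\Psi_i(0)=0$ and $\omega_i(0)=x_i(0)$. At each integer time $k\ge1$, let $\vartheta_{i,k}$ be the vector of least norm among the minimizers of
\begin{equation}\label{eq:LS}
\vartheta\longmapsto\int_0^k \exp(-t)\,\big(x_i-\omega_i-\Psi_i^\T\vartheta\big)^2\,dt .
\end{equation}
With $\vartheta_{i,-1}=\vartheta_{i,0}=0$, define the smooth estimate
\begin{equation}\label{eq:est}
\hat\theta_i(t)=\vartheta_{i,k-1}+\chi(t-k)(\vartheta_{i,k}-\vartheta_{i,k-1}),\qquad k\le t\le k+1,\quad k\ge0 .
\end{equation}

\emph{Step 2 (feedforward):} Define the desired states
\begin{equation}\label{eq:xi}
\xi_1=\chi r,\qquad \xi_{i+1}=\D^\alpha\xi_i-\phi_i^\T(\bar\xi_i)\hat\theta_i\quad(1\le i<n),
\end{equation}
and the errors $e_i=x_i-\xi_i$.

\emph{Step 3 (feedback):} With $z_0=0$, put
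\begin{equation}\label{eq:u}
z_i=\mu e_i+K(z_{i-1})\quad(1\le i\le n),\qquad u=-\frac{K(z_n)}{g(x)} .
\end{equation}

\emph{Remark 2:} The controller is causal. Only $r$ and the explicit interpolants \eqref{eq:est} enter the derivatives in \eqref{eq:xi}, so no measured signal is differentiated. The control is smooth in the same sense as in \cite{LWZ}: it is a smooth function of $x$ and $t$, here on the set where all $|z_i|<1$. Since $\mu(0)=0$, every initial state gives $z_i(0)=0$. Neither $\theta_n$ nor a bound on $d$ is estimated.

\subsection{Main Result}
\emph{Theorem 1:} Let Assumption~1 hold, and apply the controller \eqref{eq:filter}--\eqref{eq:u} to the plant \eqref{eq:plant}. For all $x(0)$, all $\theta_1,\dots,\theta_n$ and every bounded measurable $d$, the closed loop has a unique solution on $[0,\infty)$. The signals $x_i$, $\Psi_i$, $\omega_i$, $\hat\theta_i$, $\xi_i$, $z_i$, $K(z_i)$ and $u$ are bounded, and
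\begin{equation}\label{eq:rate}
|y(t)-r(t)|<\frac1{(1+t)^\beta-1},\qquad t\ge1 .
\end{equation}
In particular, $\lim_{t\to\infty}[y(t)-r(t)]=0$.

\emph{Proof:} On $[k,k+1]$ the functions $\xi_i$ are determined by $r$ and the measurements up to time $k$. There the closed loop is a Volterra equation $x=x(0)+I^\alpha G(t,x)$, where $G$ is locally bounded and locally Lipschitz in $x$ on the relatively open set where all $|z_i|<1$. By the contraction principle, a solution in this set on $[0,\tau]$, $\tau\ge0$, extends uniquely beyond $\tau$, its past entering as a known continuous term. Let $[0,T)$ be the maximal interval of existence. On it, all $|z_i|<1$.

\emph{The estimates and the feedforward.} For $i<n$ and constant $\vartheta$, the residual $q=x_i-\omega_i-\Psi_i^\T\vartheta$ satisfies
\[
\D^\alpha q=-q+\phi_i^\T(\bar x_i)(\theta_i-\vartheta),\qquad q(0)=0 .
\]
It vanishes on $[0,k]$ exactly when the last term does. So the minimizers of \eqref{eq:LS} form the set
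\[
S_{i,k}=\{\vartheta:\ \phi_i^\T(\bar x_i(t))(\theta_i-\vartheta)=0\text{ for }0\le t\le k\}.
\]
These affine subspaces contain $\theta_i$, so $|\hat\theta_i|\le|\theta_i|$. They decrease with $k$, so they change at most $p$ times. If $T=\infty$, then $\hat\theta_i$ is eventually a constant lying in every $S_{i,k}$, and hence
\begin{equation}\label{eq:match}
\phi_i^\T(\bar x_i)(\theta_i-\hat\theta_i)=0\quad\text{outside a bounded time interval.}
\end{equation}
If $T<\infty$, then \eqref{eq:match} is trivial, and for the analysis we put $\vartheta_{i,k}=\vartheta_{i,k-1}$ for $k\ge T$. This changes no signal up to time $T$.

In both cases $\hat\theta_i$ is smooth, zero for $t\le1$ and eventually constant, so it belongs to $B^{n\alpha}$. So does $\xi_1=r-(1-\chi)r$, by Assumption~1 and because $(1-\chi)r$ is smooth and vanishes for $t\ge1$. Lemma~4 now gives $\xi_i\in B^{(n+1-i)\alpha}$ for each $i$ in turn. Thus $\xi_1,\dots,\xi_n$ and $\D^\alpha\xi_n$ are bounded.

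\emph{The induction.} We claim that $\sup_{[0,T)}|z_i|<1$ for $i\le n$, and that $\D^\alpha z_i$ is bounded for $i<n$. This is clear for $i=0$. Suppose it holds for all indices below $i$. Then $\mu e_j=z_j-K(z_{j-1})$ is bounded for $1\le j\le i$. By Lemmas 2 and 3, $\bar x_i$ is bounded and
\begin{equation}\label{eq:z}
\D^\alpha z_i=\mu\,\D^\alpha e_i+O(1).
\end{equation}

If $i<n$, then \eqref{eq:plant} and \eqref{eq:xi} give
\[
\mu\,\D^\alpha e_i=\mu e_{i+1}+\mu\,\phi_i^\T(\bar x_i)(\theta_i-\hat\theta_i)+\mu\,[\phi_i(\bar x_i)-\phi_i(\bar\xi_i)]^\T\hat\theta_i .
\]
The first term equals $z_{i+1}-K(z_i)$, with $|z_{i+1}|<1$. The second is bounded by \eqref{eq:match}. The third is bounded because $\phi_i$ is Lipschitz on bounded sets and $\mu e_1,\dots,\mu e_i$ are bounded. Therefore
\begin{equation}\label{eq:key}
\D^\alpha z_i=-K(z_i)+O(1).
\end{equation}
Choose $b\in(\frac12,1)$ such that $K(b)$ exceeds the bound on the last term. Lemma~1, applied to $z_i$ and $-z_i$, gives $|z_i|\le b$. Then \eqref{eq:key} shows that $\D^\alpha z_i$ is bounded.

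If $i=n$, then
\[
\D^\alpha e_n=-K(z_n)+\phi_n^\T(x)\theta_n+d-\D^\alpha\xi_n=-K(z_n)+O(1).
\]
Choose $t_0\in(0,T)$ with $|z_n|\le\frac12$ on $[0,t_0]$. For $t\ge t_0$ we have $\mu\ge\mu(t_0)>0$, so \eqref{eq:z} becomes $\D^\alpha z_n=\mu\,[-K(z_n)+O(1)]$. With $b$ chosen as before, Lemma~1 gives $|z_n|\le b$. This proves the claim.

\emph{Boundedness and tracking.} We have shown that $x$ and all $K(z_i)$ are bounded. Hence so are $u$ and $\D^\alpha x$, and Lemma~1 applied to each component of \eqref{eq:filter} bounds the filters. If $T$ were finite, then by \eqref{eq:H} the state would have a limit at $T$, with all $|z_i(T)|<1$, and the solution would extend. So $T=\infty$. For $t\ge1$ we have $y-r=z_1/\mu$, which gives \eqref{eq:rate}. \eop

\emph{Remark 3:} The prescribed gain $\mu(t)$ is unbounded, as is the slope $\exp(at)$ of the smoothed sign function in \cite{LWZ}. The least-squares step uses exact measurements. No robustness to measurement noise is claimed.

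\section{Counterexamples}\label{sec:ex}
All three examples use the chain of integrators, that is, \eqref{eq:plant} with $\phi_i\equiv0$ and $g\equiv1$. Write $w_i$ and $a_i$ for the virtual errors and virtual controls of \cite{LWZ}. For the chain, their controller is
\begin{equation}\label{eq:old}
\begin{aligned}
&w_1=x_1-r, &&a_1=-c_1w_1+\D^\alpha r,\\
&w_i=x_i-a_{i-1}, &&a_i=-w_{i-1}-c_iw_i-\zeta_i-\hat\rho_{i-1},\\
&\zeta_i=-\sum_{j<i}\frac{\partial a_{i-1}}{\partial x_j}x_{j+1},\qquad &&\D^\alpha\hat\rho_{i-1}=\lambda_{i-1}w_i\qquad(2\le i\le n),\\
&u=a_n-\hat D\,\mathrm{sg}(w_n), &&\D^\alpha\hat D=\eta\,w_n\,\mathrm{sg}(w_n),
\end{aligned}
\end{equation}
where $\mathrm{sg}(w)=w/\sqrt{w^2+\exp(-2at)}$ and $c_i,\lambda_i,\eta,a>0$. The approximation errors, which \cite{LWZ} takes to be bounded, are $\rho_{i-1}=-\zeta_i-\D^\alpha a_{i-1}$. The closed-loop equations are locally Lipschitz in the states and estimates, so their solutions are unique.

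\subsection{A Second-order Example with $\alpha<1$}
\emph{Proposition 1:} Let $0<\alpha<1$, $n=2$, $r=0$ and $x(0)=0$. For any gains and initial estimates there is a smooth bounded $d$ for which the output of the chain under \eqref{eq:old} does not tend to zero. Moreover $\rho_1\equiv0$.

\emph{Proof:} Here $a_1=-c_1x_1$ and $\zeta_2=c_1x_2$, so $\rho_1\equiv0$. Take a smooth $b$ supported in $(0,1)$ with $b(\frac12)=1$, and set
\[
x_1(t)=\sum_{k\ge1}b(t-2^k),\qquad x_2=\D^\alpha x_1 .
\]
Define $\hat\rho_1$, $\hat D$ and $u$ by \eqref{eq:old}, and put $d=\D^\alpha x_2-u$. These smooth functions solve the closed loop, and $y(2^k+\frac12)=1$ for all $k\ge1$. It remains to show that $d$ is bounded.

All integer-order derivatives of $x_1$ are bounded, hence so are $x_2$, $w_2$ and $\D^\alpha x_2=\D^{2\alpha}x_1$. Since $|\mathrm{sg}|\le1$, both estimates differ from their initial values by at most $C\,I^\alpha|w_2|$. So it suffices to bound this integral.

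We have $w_2(t)=\sum_kq(t-2^k)$ with $q=\D^\alpha b+c_1b$. The function $q$ vanishes for $t\le0$, and \eqref{eq:M} gives $|q(t)|\le C(1+t)^{-1-\alpha}$ for $t\ge0$. Splitting the integral at $t/2$ gives $I^\alpha|q|(t)\le C(1+t)^{\alpha-1}$. Among the $k$ with $2^k\le t$, all but the largest satisfy $2^k\le t/2$. Thus, for $t\ge2$,
\[
I^\alpha|w_2|(t)\le C\sum_{2^k\le t}(1+t-2^k)^{\alpha-1}\le C\big[1+(t/2)^{\alpha-1}\log_2t\big],
\]
which is bounded since $\alpha<1$. \eop

\emph{Remark 4:} The same estimate bounds $I^\alpha|x_1|$, although $x_1$ is uniformly continuous and does not tend to zero. This contradicts Lemma~5 of \cite{LWZ}, the fractional Barbalat lemma. The fractional adaptive laws forget each pulse before the next one arrives.

\subsection{A Third-order Example with $\alpha=1$}
\emph{Proposition 2:} Let $\alpha=1$, $n=3$, $c_1=c_2=\lambda_1=1$, $r=\cos t+2\sin t$ and $d=3\cos t-4\sin t$. The chain under \eqref{eq:old} has a solution with $\rho_1,\rho_2$ bounded and $y-r=\sin t-\cos t$.

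\emph{Proof:} Here $\zeta_2=x_2$ and $\zeta_3=2x_2+2x_3$. Take
\[
x=(3\sin t,\ 3\cos t,\ -3\sin t),\qquad \hat\rho_1=-2\cos t,\qquad \hat\rho_2=0,\qquad \hat D\text{ constant}.
\]
Then \eqref{eq:old} gives in turn
\[
w_1=\sin t-\cos t,\quad a_1=3\cos t-2\sin t,\quad w_2=2\sin t,\quad a_2=-3\sin t,\quad w_3=0,
\]
and $u=4\sin t-6\cos t$. The three adaptive laws hold, and $u+d=-3\cos t=\dot x_3$. The errors $\rho_1$ and $\rho_2$ are sinusoids. \eop

\emph{Remark 5:} The step of \cite{LWZ} that fails here is the replacement of $w_i\rho_{i-1}$ by $w_i\bar\rho_{i-1}$, where $\bar\rho_{i-1}$ bounds $|\rho_{i-1}|$. This need not give an upper bound when $w_i<0$. The references in Propositions 1 and 2 satisfy Assumption~1, so that assumption does not repair the controller \eqref{eq:old}.

\subsection{A Reference That No Bounded Input Can Track}
\emph{Proposition 3:} Let $0<\alpha\le1$ and $n\ge1$. There is a reference $r$, belonging to $B^\gamma$ for every $\gamma<n\alpha$, such that no initial state and bounded input give $y-r\to0$ for the chain with $d=0$.

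\emph{Proof:} Take the locally finite sum
\[
r(t)=\sum_{k\ge1}k\,2^{-kn\alpha}\,\chi(t-k)\sin(2^kt).
\]
The $m$-th derivative of $\chi(t-k)\sin(2^kt)$ changes by at most $C_m2^{km}\min\{1,2^ks\}$ over a time $s$. By \eqref{eq:M} for non-integer $\gamma$, and directly otherwise, the derivative of order $\gamma$ of the $k$-th term of $r$ is at most $C_\gamma k2^{-k(n\alpha-\gamma)}$ in modulus. So $r\in B^\gamma$ for $\gamma<n\alpha$.

Suppose that $u$ is bounded and $y-r\to0$. Fix $k$, and for $h>0$ put $\sigma=h+2^k\mathrm{i}$ and $L_hf=h\int_0^\infty\exp(-\sigma t)f(t)\,dt$. Since the series for $r$ converges uniformly, limits can be taken term by term, and $|L_hr|\to k2^{-kn\alpha}/2$ as $h\to0$. The same holds for $|L_hy|$, because $y-r\to0$. The states grow at most polynomially, and the Laplace transform of the chain gives $L_hu=\sigma^{n\alpha}L_hy$ up to initial-value terms that tend to zero with $h$. Hence $\sup|u|\ge\lim_{h\to0}|L_hu|=k/2$ for every $k$, a contradiction. \eop

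For $n\ge2$, this reference satisfies the assumption on $r$ made in \cite{LWZ}.

\section{Conclusion}\label{sec:con}
The tracking claim in Theorem~1 of \cite{LWZ} fails for every $\alpha\in(0,1]$. We have not decided whether its boundedness claim holds for the original controller. For the same plants, both claims hold for the smooth controller \eqref{eq:filter}--\eqref{eq:u} when the reference is smooth with bounded derivatives up to order $n\alpha$, and this order cannot be lowered. The proof reduces the closed loop to scalar equations such as \eqref{eq:key}, to which the maximum principle applies. Noisy measurements and orders $\alpha>1$ are not covered and are left for further work.

\begin{thebibliography}{99}
\bibitem{ADG} N. Aguila-Camacho, M. A. Duarte-Mermoud and J. A. Gallegos. Lyapunov functions for fractional order systems. \emph{Commun. Nonlinear Sci. Numer. Simul.}, 19:2951--2957, 2014.
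\bibitem{Liu} H. Liu, Y. Pan, S. Li and Y. Chen. Adaptive fuzzy backstepping control of fractional-order nonlinear systems. \emph{IEEE Trans. Syst. Man Cybern. Syst.}, 47:2209--2217, 2017.
\bibitem{LWZ} X. Li, C. Wen and Y. Zou. Adaptive backstepping control for fractional-order nonlinear systems with external disturbance and uncertain parameters using smooth control. arXiv:2002.00162, 2020.
\bibitem{GDAC} J. A. Gallegos, M. A. Duarte-Mermoud, N. Aguila-Camacho and R. Castro-Linares. On fractional extensions of Barbalat Lemma. \emph{Systems Control Lett.}, 84:7--12, 2015.
\bibitem{SZ} Z. Shi and H.-C. Zhou. A weakly singular Volterra integral equation and the fractional Lyapunov asymptotic stability theorem. arXiv:2611.25694, 2026.
\bibitem{IRS} A. Ilchmann, E. P. Ryan and C. J. Sangwin. Tracking with prescribed transient behaviour. \emph{ESAIM Control Optim. Calc. Var.}, 7:471--493, 2002.
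\bibitem{BR} C. P. Bechlioulis and G. A. Rovithakis. A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. \emph{Automatica}, 50:1217--1226, 2014.
\bibitem{BIR} T. Berger, A. Ilchmann and E. P. Ryan. Funnel control of nonlinear systems. \emph{Math. Control Signals Systems}, 33:151--194, 2021. arXiv:2007.10123.
\bibitem{LT} J. G. Lee and S. Trenn. Asymptotic tracking via funnel control. In \emph{Proc. 58th IEEE Conference on Decision and Control}, 2019.
\bibitem{KKK} I. Karafyllis, M. Kontorinaki and M. Krstic. Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters. arXiv:1811.10833, 2018.
\bibitem{SKM} S. G. Samko, A. A. Kilbas and O. I. Marichev. \emph{Fractional Integrals and Derivatives: Theory and Applications}. Gordon and Breach, 1993.
\bibitem{Lu} Y. Luchko. Maximum principle for the generalized time-fractional diffusion equation. \emph{J. Math. Anal. Appl.}, 351:218--223, 2009.
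\bibitem{VZ} V. Vergara and R. Zacher. Optimal decay estimates for time-fractional and other nonlocal subdiffusion equations via energy methods. \emph{SIAM J. Math. Anal.}, 47:210--239, 2015.
\end{thebibliography}

\end{document}
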